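# Long time relative error of homographic schemes for Riccati equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study positive schemes for the Riccati equation $X'=A^{\mathsf T}X+XA-XKX+Q$, where $K$, $Q$ and $X(0)$ are positive semidefinite. In the scalar case, for small steps, the scheme of Dubois and Saïdi read at a fitted time has a relative error of order two, uniformly in time and in the initial value. In dimension $n$ we construct homographic schemes of any even order $2s$. They use exponentials of $A$ and are positive for every step $h$. Started from $X(0)$, they satisfy at time $t=jh$
$$e^{-\varepsilon}X(t)\le X_j\le e^{\varepsilon}X(t),\qquad \varepsilon=c\,\big(n^2h\max(L,1/t)\big)^{2s},$$
as soon as $\varepsilon\le1$. One may take $L=\max(\|A\|,\sqrt{\|K\|\|Q\|})$, and $c$ depends only on the scheme. No stabilizability, detectability or monotonicity of the solution is assumed. For the Gauss schemes, the powers of $n$ and $h/t$ are optimal in the range $Lt\le1$.

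## 1) Introduction

Consider a linear system in $\mathbb R^n$ with a quadratic cost:
$$\frac{dy}{d\tau}=Ay+Bv,\quad y(0)=y_0,\qquad J(v)=\int_0^T\big(|Cy|^2+|v|^2\big)\,d\tau+(Dy(T),y(T)).\tag{1}$$
The weight of the control has been absorbed in $B$. The matrix $D$ lies in the cone $\mathcal S_n^+$ of symmetric positive semidefinite matrices, as do $K=BB^{\mathsf T}$ and $Q=C^{\mathsf T}C$. The coefficients are constant, except in section 4-3. The associated Riccati equation is
$$\frac{dX}{dt}=A^{\mathsf T}X+XA-XKX+Q,\qquad X(0)=D.\tag{2}$$
We recall a classical fact (see *e.g.* Lewis [Le86]).

**Proposition 1. Value of the control problem.**
The solution of (2) exists in $\mathcal S_n^+$ for all $t\ge0$, and $\min_{v\in L^2}J(v)=(X(T)y_0,y_0)$. This remains true for continuous $B(t)$ and $C(t)$, evaluated in (1) at $t=T-\tau$.

• Dubois and Saïdi [DS00, DS11] introduced a homographic scheme for (2) and proved its convergence for $n=1$. Their bound on the absolute error is uniform in time. It has order one, or two if $A=0$. Its constant depends on the coefficients, on an upper bound for the initial value, and on the distance $\eta$ from that value to the unstable equilibrium. They left the matrix case open.

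• Dieci and Eirola [DE94, DE96] showed that standard methods applied directly to (2) cannot guarantee positivity beyond order one, and that symplectic methods for the Hamiltonian system avoid this barrier. See also Frank and Zhuk [FZ14] and Blanes [Bl13]. Splitting schemes, which treat $A$ by exponentials, were developed by Stillfjord [St15, St18] and analysed by Hansen, Stillfjord and Åberg [HSA25, HSA26]. Those analyses allow unbounded $A$, but they bound the error in norm on a finite interval, with constants depending on the interval and on $D$. Bourdin and Trélat [BT20] prove convergence of sampled-data Riccati matrices for finite and infinite horizons.

• We measure the error by Thompson's distance on $\mathcal S_n^+$,
$$\delta(X,Y)=\inf\{\log\lambda:\ \lambda\ge1,\ \lambda^{-1}Y\le X\le\lambda Y\}\in[0,\infty].$$
It controls the relative error of the optimal cost for all $y_0$ at once. The Riccati flow does not expand $\delta$, and it contracts $\delta$ when $K$ and $Q$ are definite (Liverani and Wojtkowski [LW94], Gaubert and Qu [GQ14]). The usual way to a long time estimate divides the local error by the contraction rate, and fails when this rate vanishes.

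We use no contraction rate. We show that the consistency error is dominated by a small *relative* change of $K$ and $Q$, and that such changes do not accumulate. The resulting estimate covers every solution of (2) in $\mathcal S_n^+$, including oscillating and unbounded ones, under the step restriction given in the abstract. We know of no earlier estimate with this uniformity, even for Strang splitting.

• Section 2 sharpens the theorem of [DS00] for their own scalar scheme. Section 3 defines the matrix schemes, which differ from the matrix scheme of [DS00], and proves the main theorem. Section 4 treats optimality, an oscillator, and time dependent $B$ and $C$.

## 2) Scalar Riccati equation

• Let $x(t;d)$ denote the solution of
$$\frac{dx}{dt}=f(x):=q+2ax-kx^2,\qquad x(0)=d,\qquad k,q,d\ge0,\quad a\in\mathbb R.\tag{3}$$
We put $\omega=\sqrt{a^2+kq}$ and $a^\pm=\max(0,\pm a)$.

**Definition 1. Scalar scheme and fitted step.**
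The scheme of [DS00] with parameter $\Delta t>0$ is
$$x_{j+1}=\frac{(1+2a^+\Delta t)\,x_j+q\,\Delta t}{k\,\Delta t\,x_j+1+2a^-\Delta t}.\tag{4}$$
Its fitted step is $h=\log(1+2|a|\Delta t)/(2|a|)$, with $h=\Delta t$ if $a=0$.

**Theorem 1. Second order for all initial values.**
Suppose $\omega\Delta t\le1/2$ and put $\varepsilon=\omega\sqrt{kq}\,\Delta t^2$. For all $d,x_0\ge0$ and all $j\ge0$,
$$\delta\big(x_j,x(jh;d)\big)\le\max\big\{\delta(x_0,d),\,-\log(1-\varepsilon)\big\}.$$

**Proof of Theorem 1.**
• Let $H=\begin{pmatrix}a&q\\k&-a\end{pmatrix}$ and $\xi=\Delta t/(1+|a|\Delta t)$. The homography (4) has matrix $I+\xi H$, and the flow of (3) is the homography with matrix $e^{tH}$. Put $\psi(u)=\sum_{i\ge0}u^i/(2i+1)$, so that $\operatorname{artanh}u=u\,\psi(u^2)$. Since $H^2=\omega^2I$, the matrix $I+\xi H$ is proportional to $e^{h'H}$ with $h'=\xi\,\psi(\omega^2\xi^2)$. Also $h=\xi\,\psi(a^2\xi^2)$.

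On $[0,1/4]$ we have $\psi\ge1$ and $0\le\psi'\le2/3$. Hence $r=h'/h$ satisfies $0\le r-1\le\frac23kq\,\Delta t^2$.

• Let $z(t)=x(rt;x_0)$. Then $x_j=z(jh)$ and $z'=rf(z)$. The inequality $2\sqrt{kq}\,z\le q+kz^2$ gives
$$|z'-f(z)|\le\tfrac23\Delta t^2\sqrt{kq}\,\big(\sqrt{kq}+|a|\big)(q+kz^2)\le\varepsilon\,(q+kz^2).$$
For $\lambda\ge1/(1-\varepsilon)$ it follows that $\lambda^{-1}f(\lambda z)\le z'\le\lambda f(z/\lambda)$. So $z/\lambda$ is a subsolution of (3) and $\lambda z$ is a supersolution. If moreover $x_0/\lambda\le d\le\lambda x_0$, then $z(t)/\lambda\le x(t;d)\le\lambda z(t)$ for all $t\ge0$. ∎

• The first order error of (4) is therefore a drift of the clock. This drift is what makes the parameter $\eta$ of [DS00] necessary.

**Proposition 2. The linear part must be exact.**
Let $a>0$, $k>0$ and $q=0$.

(i) For every $\Delta t>0$, the scheme (4) with $x_0=d$ satisfies $\sup_{j,\,d>0}|x_j-x(j\Delta t;d)|\ge2a/k$.

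(ii) Let $h>0$, and let $F:[0,\infty)\to[0,\infty)$ be differentiable at $0$. If $\sup_{j,\,d\ge0}\delta(F^j(d),x(jh;d))<\infty$, then $F'(0)=e^{2ah}$.

**Proof of Proposition 2.**
(i) Here $\omega\xi<1$ and $h'=h<\Delta t$, so $x_j=x(jh;d)$. Choose $d$ so that the solution equals $a/k$ at time $j(h+\Delta t)/2$. Then $x(j\Delta t;d)-x_j=(2a/k)\tanh\big(aj(\Delta t-h)/2\big)$, and we let $j\to\infty$.

(ii) The choice $d=0$ gives $F(0)=0$. Letting $d\to0$, we find that $(F'(0)e^{-2ah})^j$ stays between two positive constants for all $j$. ∎

## 3) Matrix Riccati equation

In view of Proposition 2 we integrate the linear part exactly, by the integrating factor of Lawson [La67]. To obtain positivity we discretize the control problem (1), as in Hager [Ha00].

**Definition 2. Tableau of order $2s$.**
A tableau consists of two quadrature rules on $[0,1]$ with positive weights, $(\sigma_l,b_l)$ and $(\tau_i,\beta_i)$, and of real numbers $\theta_{il}$. It has order $2s$, with $s\ge1$, if the following hold for polynomials $\pi$.

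(a) Both rules are exact up to degree $2s-1$.

(b) $\sum_{i,l}\beta_ib_l\theta_{il}\,\pi(\tau_i,\sigma_l)=\int_0^1\!\int_0^\tau\pi(\tau,\sigma)\,d\sigma\,d\tau$ up to total degree $2s-2$.

(c) $\sum_lb_l\theta_{il}\,\pi(\sigma_l)=\int_0^{\tau_i}\pi$ and $\sum_i\beta_i\theta_{il}\,\pi(\tau_i)=\int_{\sigma_l}^1\pi$ up to degree $s-2$ (no condition if $s=1$).

**Definition 3. Numerical scheme in the matrix case.**
Given $h>0$, $y\in\mathbb R^n$ and controls $v_l$, put
$$y_i=e^{\tau_ihA}y+h\sum_lb_l\theta_{il}\,e^{(\tau_i-\sigma_l)hA}Bv_l,\qquad y_+=e^{hA}y+h\sum_lb_l\,e^{(1-\sigma_l)hA}Bv_l .$$
The scheme is $X_{j+1}=F_h(X_j)$, where the symmetric matrix $F_h(X)$ is defined by
$$(F_h(X)y,y)=\min_{(v_l)}\Big\{h\sum_lb_l|v_l|^2+h\sum_i\beta_i|Cy_i|^2+(Xy_+,y_+)\Big\}.\tag{5}$$
We write $t_j=jh$. Lemma 1 below expresses $F_h$ as an explicit matrix homography.

• *Gauss tableaux exist for every $s$.* Take the $s$-point Gauss rule twice, with Lagrange basis $\ell_l$, and set $\theta_{il}=b_l^{-1}\int_0^{\tau_i}\ell_l$. The first identity in (c) holds up to degree $s-1$ by interpolation. So does the second, because exactness in degree $2s-1$ gives
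$$\sum_i\beta_i\pi(\tau_i)\int_0^{\tau_i}\ell_l=\int_0^1\pi(\tau)\Big(\int_0^\tau\ell_l\Big)d\tau=\int_0^1\ell_l(\sigma)\Big(\int_\sigma^1\pi\Big)d\sigma=b_l\int_{\sigma_l}^1\pi .$$
A monomial of total degree at most $2s-2$ has one exponent at most $s-1$. Thus (b) follows from these two identities and (a).

• *Strang splitting is included.* Take $s=1$, $\sigma_1=\frac12$, $b_1=1$, $\tau=(\frac14,\frac34)$, $\beta=(\frac12,\frac12)$ and $(\theta_{11},\theta_{21})=(0,1)$. Then $F_h=F_1\circ F_2\circ F_1$, where
$$F_1(X)=e^{hA^{\mathsf T}/2}Xe^{hA/2}+\tfrac h2\,e^{hA^{\mathsf T}/4}Qe^{hA/4},\qquad F_2(X)=X(I+hKX)^{-1}.$$
This is the splitting of [St15], with the midpoint rule for the affine part.

**Proposition 3. Unconditional positivity and stability.**
For every $h>0$, the map $F_h$ sends $\mathcal S_n^+$ into itself and definite matrices to definite matrices. It preserves the order of matrices, and $\delta(F_h(X),F_h(Y))\le\delta(X,Y)$.

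**Proof of Proposition 3.**
The expression minimized in (5) is a nonnegative quadratic form in $(y,v)$. It is coercive in $v$ and nondecreasing in $X$. This gives existence, positivity, monotonicity, and $F_h(\lambda X)\le\lambda F_h(X)$ for $\lambda\ge1$. The last two properties give the bound on $\delta$. If $X$ is definite and the minimum is zero, then $v=0$ and $y_+=e^{hA}y=0$, so $y=0$. ∎

• Let $\rho(A)$ be the spectral radius of $A$, and let $L\ge0$ satisfy
$$\rho(A)\le L,\qquad\|CA^iB\|\le L^{i+1}\quad\text{for all }i\ge0.\tag{6}$$
Matrix norms are spectral norms. Condition (6) does not depend on the state coordinates. It always holds with $L=\max(\|A\|,\sqrt{\|K\|\|Q\|})$.

**Theorem 2. Relative error of the matrix scheme.**
For each tableau of order $2s$ there is a constant $c$, depending on the tableau only, with the following properties. Let $n$, $A$, $B$, $C$ be arbitrary, let $D,X_0\in\mathcal S_n^+$, and let $j\ge1$.

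(i) If $L$ satisfies (6) and $\varepsilon_j:=c\,\big(n^2h\max(L,1/t_j)\big)^{2s}\le1$, then
$$\delta\big(X_j,X(t_j)\big)\le\max\{\delta(X_0,D),\ \varepsilon_j\}.\tag{7}$$

(ii) Suppose that $CA=A_1C$ and $AB=BA_2$ for some matrices $A_1,A_2$. This is the case if $n=1$, or if $K$ and $Q$ are definite. Put $L_*=\max(\|A_1\|,\|A_2\|,\|CB\|)$. Then (7) also holds with $\varepsilon_j=c\,(L_*h)^{2s}$, provided this number is at most $1$.

**Corollary 1. Absolute error at every step.**
Suppose $\|A\|,\|K\|,\|Q\|\le1$ and $X_0=D$. There is a constant $c$, depending only on the tableau, such that for $n^2h\le1/c$ and all $j\ge0$,
$$\|X_j-X(t_j)\|\le c\,h^{2s}\big(1+\|D\|^2+n^{4s}\|X(t_j)\|\big).$$
If moreover $K\ge\kappa I$ with $\kappa>0$, as in [DS00], then $\|X(t)\|\le\max(\|D\|,3/\kappa)$. The error is then $O(h^{2s})$ uniformly in $j$.

• The proof compares the scheme with the flow on a *block* of $m$ steps, of length $T=mh$. Introduce the kernel $Z(\tau,\sigma)=Ce^{(\tau-\sigma)A}B$ on $[0,T]^2$. For vector valued functions in $L^2(0,T)$, define
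$$(Oy)(\tau)=Ce^{\tau A}y,\qquad Rv=\int_0^Te^{(T-\sigma)A}Bv(\sigma)\,d\sigma,\qquad (Vv)(\tau)=\int_0^\tau Z(\tau,\sigma)v(\sigma)\,d\sigma .$$
By Proposition 1, the flow $F$ of (2) over the block is given by
$$(F(X)y,y)=\min_v\big\{\|v\|^2+\|Oy+Vv\|^2+(Xz,z)\big\},\qquad z=e^{TA}y+Rv.\tag{8}$$

For $0\le k<m$ put $\sigma_{kl}=(k+\sigma_l)h$ and $\tau_{ki}=(k+\tau_i)h$. Discrete controls $(v_{kl})$ and outputs $(w_{ki})$ carry the scalar products with weights $hb_l$ and $h\beta_i$. Let $S$ denote sampling at the corresponding nodes. Composing (5) $m$ times shows that $F_h^m$ is given by (8) with operators $O_h$, $R_h$, $V_h$, where $O_h=SO$, $R_h^*=SR^*$ and
$$(V_hv)_{ki}=h\sum_{k'<k}\sum_lb_l\,Z(\tau_{ki},\sigma_{k'l})\,v_{k'l}+h\sum_lb_l\theta_{il}\,Z(\tau_{ki},\sigma_{kl})\,v_{kl}.$$

**Lemma 1. Homographic form and generating function.**
Put
$$P=O^*(I+VV^*)^{-1}O,\quad G=R(I+V^*V)^{-1}R^*,\quad\Phi=e^{TA}-R(I+V^*V)^{-1}V^*O,$$
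$$\Gamma(y,p)=(Py,y)+2(p,\Phi y)-(Gp,p).$$
For $X\in\mathcal S_n^+$ we have $F(X)=P+\Phi^{\mathsf T}X(I+GX)^{-1}\Phi$ and
$$(F(X)y,y)=\min_z\,\sup_p\,\big\{\Gamma(y,p)-2(p,z)+(Xz,z)\big\}.\tag{9}$$
The same holds for $F_h^m$, with $P_h,G_h,\Phi_h,\Gamma_h$ built from $O_h,R_h,V_h$.

**Proof of Lemma 1.**
Let $W=(I+V^*V)^{1/2}$ and $u=Wv+W^{-1}V^*Oy$. Then
$$\|v\|^2+\|Oy+Vv\|^2=(Py,y)+\|u\|^2,\qquad z=\Phi y+RW^{-1}u .$$
For fixed $z$, the least value of $\|u\|^2$ is $\sup_p\{2(p,\Phi y-z)-(Gp,p)\}$, both being infinite if $z$ is not reached. This proves (9).

The minimizer in (8) satisfies $u=-W^{-1}R^*Xz$, so $(I+GX)z=\Phi y$. The matrix $I+GX$ is invertible, since $GX$ has nonnegative eigenvalues. The minimum equals $(Py,y)+(Xz,\Phi y)$, which gives the formula for $F$. The discrete case is identical. ∎

The next lemma replaces Gronwall's inequality. It uses order and scaling, as does the study of the exact flow in [GQ14].

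**Lemma 2. Relative errors do not accumulate.**
Suppose that $0\le\varepsilon<1$ and that, for all $y,p$,
$$|\Gamma_h(y,p)-\Gamma(y,p)|\le\varepsilon\,\big[(Py,y)+(Gp,p)\big].\tag{10}$$
Then for all $X,Y\in\mathcal S_n^+$,
$$\delta\big(F_h^m(X),F(Y)\big)\le\max\{\delta(X,Y),\,-\log(1-\varepsilon)\}.$$

**Proof of Lemma 2.**
We may assume that the right hand side is finite, and we call it $\log\lambda$. Then $1+\varepsilon\le\lambda$ and $1/\lambda\le1-\varepsilon$, so (10) gives
$$\lambda^{-1}\Gamma(y,\lambda p)\le\Gamma_h(y,p)\le\lambda\,\Gamma(y,p/\lambda).$$
Insert these bounds and $\lambda^{-1}Y\le X\le\lambda Y$ in formula (9) for $F_h^m$, and rescale $p$. The result is $\lambda^{-1}F(Y)\le F_h^m(X)\le\lambda F(Y)$. ∎

**Lemma 3. Consistency on a block.**
Let $T\le2$ and $1\le\Lambda\le1/h$. Suppose that $Z$ and its derivatives up to order $2s+1$ are continuous and bounded by $M$ on $[0,T]^2$. Suppose that the function $g=(R^*p,Oy)$ satisfies
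$$\|g^{(i)}\|\le\Lambda^iE,\qquad0\le i\le2s+1.\tag{11}$$
Then $|\Gamma_h(y,p)-\Gamma(y,p)|\le c\,(\Lambda h)^{2s}E^2$, where $c$ depends only on $M$ and on the tableau.

**Proof of Lemma 3.**
• *An identity for the error.* Consider the self-adjoint operator
$$\mathcal M=\begin{pmatrix}I&V^*\\V&-I\end{pmatrix},\qquad\mathcal M^2=\begin{pmatrix}I+V^*V&0\\0&I+VV^*\end{pmatrix},$$
and its discrete analogue $\mathcal M_h$. Both have an inverse of norm at most $1$. Writing $\mathcal M^{-1}=\mathcal M^{-2}\mathcal M$, we find
$$\Gamma(y,p)=2(p,e^{TA}y)-\langle\mathcal M^{-1}g,g\rangle,\qquad\Gamma_h(y,p)=2(p,e^{TA}y)-\langle\mathcal M_h^{-1}Sg,Sg\rangle .$$
Let $f=(v,w)=-\mathcal M^{-1}g$ and
$$\mathcal L(f)=\langle\mathcal Mf,f\rangle+2\langle g,f\rangle=\|v\|^2-\|w\|^2+2\langle g,f\rangle+2\langle w,Vv\rangle .$$
Define $\mathcal L_h$ in the same way from $\mathcal M_h$ and $Sg$. The residual of the sampled function is
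$$r=\mathcal M_hSf+Sg=\big(V_h^*Sw-SV^*w,\ V_hSv-SVv\big).$$
We have $\mathcal L(f)=-\langle\mathcal M^{-1}g,g\rangle$ and $\mathcal L_h(Sf)=\langle\mathcal M_h^{-1}r,r\rangle-\langle\mathcal M_h^{-1}Sg,Sg\rangle$. Therefore
$$|\Gamma_h(y,p)-\Gamma(y,p)|\le|\mathcal L_h(Sf)-\mathcal L(f)|+\|r\|^2.\tag{12}$$

• *Regularity.* We have $\|f\|\le\|g\|\le E$, and
$$v=-R^*p-V^*w,\qquad w=Oy+Vv .$$
Differentiating these Volterra equations $i$ times gives $\|f^{(i)}\|\le\|g^{(i)}\|+c\sum_{l<i}\|f^{(l)}\|$ for $1\le i\le2s+1$. By induction, $\|f^{(i)}\|\le c\Lambda^iE$.

Let $I_k=[kh,(k+1)h]$ and
$$\mu_k=\max_{0\le i\le2s}\Lambda^{-i}\sup_{I_k}\big(|f^{(i)}|+|g^{(i)}|\big).$$
We use the inequality $h\sup_{I_k}|\varphi|^2\le2\int_{I_k}|\varphi|^2+2h^2\int_{I_k}|\varphi'|^2$. Since $\Lambda h\le1$ and $T\le2$, it yields
$$\sum_kh\mu_k^2\le cE^2,\qquad\sum_kh\mu_k\le cE.\tag{13}$$

• *The first term in (12).* It is a sum of quadrature errors, which we bound by Taylor's formula.

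By (a), the error for $|v|^2-|w|^2+2(g,f)$ on $I_k$ is at most $ch(\Lambda h)^{2s}\mu_k^2$.

The term $\langle w,Vv\rangle$ is the integral of $(w(\tau),Z(\tau,\sigma)v(\sigma))$ over $\sigma<\tau$. On $I_k\times I_{k'}$, the derivatives of order $i\le2s$ of this integrand are bounded by $c\Lambda^i\mu_k\mu_{k'}$. For $k'<k$, property (a) bounds the error on the square by $ch^2(\Lambda h)^{2s}\mu_k\mu_{k'}$. For $k'=k$, property (b) bounds the error on the triangle by
$$ch^2(\Lambda h)^{2s-1}\mu_k^2\le ch(\Lambda h)^{2s}\mu_k^2 .$$
Summing with (13), we get $|\mathcal L_h(Sf)-\mathcal L(f)|\le c(\Lambda h)^{2s}E^2$.

• *The residual.* Consider $V_hSv-SVv$ at the node $\tau_{ki}$. By (a) and (13), the cells $k'<k$ contribute at most $c(\Lambda h)^{2s}E$. By the first identity in (c), the cell $I_k$ contributes at most $ch(\Lambda h)^{s-1}\mu_k\le c(\Lambda h)^s\mu_k$.

The same bounds hold for $V_h^*Sw-SV^*w$ at $\sigma_{kl}$, using the cells $k'>k$ and the second identity in (c). Hence $\|r\|^2\le c(\Lambda h)^{2s}E^2$ by (13). ∎

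• To pass from Lemma 3 to (10), we need (11) with $E=\|g\|$, however degenerate $B$ and $C$ are. This is a Markov inequality for exponential sums. The weight and the triangular basis in the proof below are ideas found in Borwein, Erdélyi and Zhang [BEZ94] and Erdélyi [Er16].

**Lemma 4. Markov inequality.**
Let $\chi$ be a polynomial of degree $N\ge1$ whose roots have modulus at most $\rho$. Every solution of $\chi(d/dt)\varphi=0$ satisfies
$$\|\varphi'\|_{L^2(0,T)}\le\big(7N\rho+16N^2/T\big)\,\|\varphi\|_{L^2(0,T)}.$$

**Proof of Lemma 4.**
• *End values.* Let $\mathcal E$ be the complex space of solutions and let $\alpha=\rho+6N/T$. Give $e^{-\alpha t}\mathcal E$ the norm of $L^2(0,\infty)$. Differentiation $\partial$ acts on this space, and the real parts of its eigenvalues lie in $[-\alpha-\rho,-6N/T]$. For an orthonormal basis $(e_i)$, integration by parts gives
$$\sum_i|e_i(0)|^2=-2\operatorname{Re}\operatorname{tr}\partial\le2N(\alpha+\rho).\tag{14}$$

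The shift $U=\exp(T\partial/(2N))$ has norm at most $1$. Its eigenvalues $\zeta_l$ have modulus at most $e^{-3}<1/20$. The divided difference of $z^{2N}$ at $i+1$ of them has modulus at most $\binom{2N}{i}20^{i-2N}$, and $\|U-\zeta_l\|\le2$. Newton's interpolation formula and the Cayley–Hamilton theorem give
$$\|U^{2N}\|\le\sum_{i<N}\binom{2N}{i}20^{i-2N}\,2^i\le(8/20)^N\le\tfrac12 .$$
For $\psi=e^{-\alpha t}\varphi$ this means $\int_T^\infty|\psi|^2\le\frac14\int_0^\infty|\psi|^2$. Hence $\int_0^\infty|\psi|^2\le\frac43\int_0^T|\varphi|^2$. With (14) we obtain
$$|\varphi(0)|^2\le\gamma\int_0^T|\varphi|^2,\qquad\gamma=\tfrac{16}3N\rho+16N^2/T .$$
By reflection, the same bound holds for $|\varphi(T)|^2$.

• *The derivative.* Now give $\mathcal E$ the norm of $L^2(0,T)$, and choose an orthonormal basis in which $\partial$ is upper triangular. Its diagonal part has norm at most $\rho$. Integration by parts gives $\partial+\partial^*=u_Tu_T^*-u_0u_0^*$, where $u_0$ and $u_T$ represent evaluation at $0$ and $T$. Since $|u_0|^2,|u_T|^2\le\gamma$, this matrix has Frobenius norm at most $\sqrt2\,\gamma$.

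The strictly upper parts of $\partial$ and $\partial+\partial^*$ coincide, so this part has norm at most $\gamma$. Thus $\|\partial\|\le\rho+\gamma$, which proves the lemma. ∎

**Proof of Theorem 2.**
For $\ell>0$, replacing $(A,B,C,h)$ by $(A/\ell,B/\sqrt\ell,C/\sqrt\ell,\ell h)$ changes neither $X_j$ nor $X(t_j)$. It divides $L$ and $L_*$ by $\ell$. We take $c\ge39^{2s}$.

• (i) Choose $\ell=\max(L,1/t_j)$. We are reduced to the case where (6) holds with $L=1$, $t_j\ge1$ and $\varepsilon_j=c(n^2h)^{2s}\le1$. In particular $39n^2h\le1$.

Group the $j$ steps into blocks of $\lfloor1/h\rfloor$ steps, and add the remaining steps to the last block. Every block then has length $T\in[\frac12,2]$. Expanding the exponential and using (6), we see that $Z$ and all its derivatives are bounded by $M=e^2$. Hence $\|V\|\le2M$, and the definitions of $P$ and $G$ give
$$\|g\|^2\le(1+4M^2)\big[(Py,y)+(Gp,p)\big].\tag{15}$$

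Each component of $g$, and of its derivatives, solves $\chi(d/dt)\varphi=0$, where $\chi$ is the characteristic polynomial of $A$ or of $-A$. By Lemma 4, condition (11) holds with $\Lambda=39n^2$ and $E=\|g\|$.

Lemma 3 and (15) now give (10) with $\varepsilon=c'(n^2h)^{2s}$, where $c'$ depends only on the tableau. Take $c\ge2c'$. Then $\varepsilon\le\frac12$ and $-\log(1-\varepsilon)\le2\varepsilon\le\varepsilon_j$. Applying Lemma 2 to the successive blocks proves (7).

• (ii) If $L_*>0$, choose $\ell=L_*$ and let each step be a block. After scaling we have $h\le1$ and $\|CA^iB\|=\|A_1^iCB\|\le1$, so the bounds on $Z$ and (15) remain valid. Moreover $g'=\operatorname{diag}(-A_2^{\mathsf T},A_1)\,g$. Thus (11) holds with $\Lambda=1$ and $E=\|g\|$, and we conclude as before. If $L_*=0$, apply the same argument with a small $\ell>0$ and let $\ell\to0$. ∎

**Proof of Corollary 1.**
• For $t_j\ge1$, use (7) with $L=1$ and the bound $\|X_j-X(t_j)\|\le(e^{\varepsilon_j}-1)\|X(t_j)\|$.

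• For $0<t_j<1$, take a single block of length $t_j$. Condition (11) holds with $\Lambda=1$ and $E=c(|y|+|p|)$. By Lemma 3, the matrices $P_h-P$, $G_h-G$ and $\Phi_h-\Phi$ have norm at most $ch^{2s}$. Also $\|\Phi\|\le c$. The matrices $Y=D(I+GD)^{-1}$ and $Y_h=D(I+G_hD)^{-1}$ lie between $0$ and $D$, and $Y_h-Y=Y_h(G-G_h)Y$. Lemma 1 then gives $\|X_j-X(t_j)\|\le c(1+\|D\|^2)h^{2s}$.

• Finally let $K\ge\kappa I$ and $x=\max(\|D\|,3/\kappa)\ge3$. Under the feedback $v=-xB^{\mathsf T}y$,
$$\frac d{d\tau}\big(x|y|^2\big)+|Cy|^2+|v|^2\le(2x+1-\kappa x^2)|y|^2\le0 .$$
So $J(v)\le x|y_0|^2$, and $\|X(T)\|\le x$ by Proposition 1. ∎

## 4) Test cases and variable coefficients

### 4-1 Chain of integrators

• Let $A$ be the shift matrix, with $(Ay)_i=y_{i+1}$ for $i<n$ and $(Ay)_n=0$. Take $Cy=y_1$, $B=0$ and $X_0=D=0$. Then (6) holds for every $L\ge0$. With $L=0$, the bound of Theorem 2 is $c\,n^{4s}j^{-2s}$.

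**Proposition 4. Optimality of the exponents.**
For this problem and the Gauss tableau of order $2s$, we have $\delta(X_j,X(t_j))=\infty$ when $0<sj<n$. If $n\ge4s$, then
$$\liminf_{j\to\infty}\,j^{2s}\,\delta\big(X_j,X(t_j)\big)\ge c_s\,n^{4s},$$
where $c_s>0$ depends only on $s$.

**Proof of Proposition 4.**
As $y$ varies, $\pi(\tau)=Ce^{\tau A}y$ runs over all polynomials of degree less than $n$. We have $(X(t_j)y,y)=\int_0^{t_j}\pi^2$, and $(X_jy,y)$ is the composite Gauss approximation of this integral. So $X(t_j)$ is definite, while $X_j$ has rank at most $sj$. This proves the first claim.

For the second claim, map $[0,t_j]$ onto $[-1,1]$. Take $\pi=\mathsf P_n'$, where $\mathsf P_n$ is the Legendre polynomial. We have
$$\int_{-1}^1\pi^2=n(n+1)=2\pi(1),\qquad\mathsf P_n^{(i)}(1)=\frac{(n+i)!}{2^i\,i!\,(n-i)!}>0\quad(i\le n).$$
By the Gauss remainder formula, the integral minus its approximation equals
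$$e_s\,(2/j)^{2s}\int_{-1}^1(\pi^2)^{(2s)}+o(j^{-2s}),\qquad e_s=\frac{(s!)^4}{(2s+1)((2s)!)^3}.$$
Since $\pi^2$ is even, Leibniz's rule gives
$$\int_{-1}^1(\pi^2)^{(2s)}=2(\pi^2)^{(2s-1)}(1)\ge4\pi(1)\,\mathsf P_n^{(2s)}(1).$$
Dividing by $\int\pi^2$, we find that the lower limit is at least
$$\frac{2e_s\,(n+2s)!}{(2s)!\,(n-2s)!}\ge\frac{2e_s}{(2s)!}\Big(\frac{n^2}2\Big)^{2s}.\qquad∎$$

### 4-2 Harmonic oscillator

• Consider the oscillator $y''+2\zeta y'+\omega^2y=bv$ tested in [DS00], here with the running cost $y^2+\alpha v^2$ and $\alpha>0$. Then $B=(0,b/\sqrt\alpha)^{\mathsf T}$ and $C=(1,0)$. We have $CB=0$ and $|CA^iB|\le i\rho(A)^{i-1}|b|/\sqrt\alpha$ for $i\ge1$. So (6) holds with
$$L=\max\big(2\rho(A),\ |b|^{1/2}\alpha^{-1/4}\big).$$
For $X_0=D$, $Lt_j\ge1$ and $Lh$ small, the relative error is at most $c(Lh)^{2s}$. The constant depends neither on $D$ nor on the sign of the damping, and it does not deteriorate as $b\to0$. For cheap control, a step of order $\alpha^{1/4}$ is enough for a given relative accuracy.

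### 4-3 Time dependent input and output

• With constant coefficients, (2) can also be solved by the exponential of its $2n\times2n$ Hamiltonian matrix. This is no longer so when $B$ and $C$ depend on time, but the scheme still makes sense. In the step from $t_j$ to $t_{j+1}$, we replace $Bv_l$ by $B(t_{j+1}-\sigma_lh)v_l$ and $Cy_i$ by $C(t_{j+1}-\tau_ih)y_i$. Proposition 3 is unchanged.

**Theorem 3. Variable $B$ and $C$.**
Let $A$ be constant with $\|A\|\le1$. Suppose that $B$, $C$ and their derivatives up to order $2s+1$ are continuous and bounded by $M_0$ on $[0,\infty)$. Assume one of the following conditions, where $c$ is a suitable constant depending only on $M_0$ and on the tableau.

(i) The entries of $B$ and $C$ are linear combinations of $e^{\mathrm i\omega_1t},\dots,e^{\mathrm i\omega_\nu t}$, with $\omega_l\in[-1,1]$. Put $\varepsilon=c\,(n^2\nu^2h)^{2s}$.

(ii) There is $\gamma\in(0,1]$ such that, for all $t\ge0$ and all $y$, both $\int_0^{1/2}|C(t+u)e^{-uA}y|^2du$ and $\int_0^{1/2}|B(t+u)^{\mathsf T}e^{uA^{\mathsf T}}y|^2du$ are at least $\gamma|y|^2$. Put $\varepsilon=c\,h^{2s}/\gamma$.

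If $\varepsilon\le1$, then $\delta(X_j,X(t_j))\le\max\{\delta(X_0,D),\varepsilon\}$ for all $D,X_0\in\mathcal S_n^+$ and all $t_j\ge1$.

**Proof of Theorem 3.**
Use the blocks of the proof of Theorem 2 (i). On a block $[t,t+T]$ the kernel is
$$Z(\tau,\sigma)=C(t+T-\tau)\,e^{(\tau-\sigma)A}\,B(t+T-\sigma).$$
Its derivatives up to order $2s+1$ are bounded in terms of $M_0$ and $s$. Lemmas 1 to 3 and inequality (15) did not use the constancy of $B$ and $C$, so it remains to check (11). With $u=T-\tau$ and $\tilde y=e^{TA}y$,
$$g=\big(B(t+u)^{\mathsf T}e^{uA^{\mathsf T}}p,\ C(t+u)e^{-uA}\tilde y\big).$$
In case (i), each component solves an equation of order $n\nu$ whose characteristic roots have modulus at most $2$. Lemma 4 gives (11) with $\Lambda=46n^2\nu^2$ and $E=\|g\|$.

In case (ii), $\|g^{(i)}\|\le c(|\tilde y|+|p|)\le c\gamma^{-1/2}\|g\|$. So (11) holds with $\Lambda=1$ and $E=c\gamma^{-1/2}\|g\|$.

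In both cases we conclude as in Theorem 2. ∎

## 5) Conclusion

For $\omega\Delta t\le1/2$, the scalar scheme of Dubois and Saïdi is second order at its fitted times, for every nonnegative initial value. In the matrix case, the schemes of Definition 3 are positive and nonexpansive for every step. When $n^2h\max(L,1/t)$ is small, their relative error has order $2s$, with a constant independent of the horizon, of the initial value and of the stability of the system.

Some limits remain. The matrix schemes need exponentials of $A$ and in general do not reproduce steady states exactly. We prove nothing about the Lyapunov-type matrix scheme of [DS00]. The estimates require $Lh$ to be small, so they do not cover unbounded $A$. Finally, the factor $n^{4s}$ is shown to be optimal only for $Lt\le1$, and it may be improvable at later times.
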